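\documentclass[a4paper,10pt,abstracton]{scrartcl}

\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}

\begin{document}

\title{A Direct Hardness Proof for the Relevant Scenario Recognition Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the task of choosing $k$ scenarios that give the best lower bound for a robust optimization problem. Goerigk and Kurtz proved that, over a polyhedron, it is polynomially solvable for fixed $k$ and NP-hard in general. We derive the hardness from a single identity: for suitable costs on the unit cube, the lower bound equals minus the number of items left uncovered in a Set Cover instance. The original proof is already short, so the gain is modest. It consists in removing the case distinction and the strict positivity argument.
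\end{abstract}

\section{Introduction}

When the costs of an optimization problem are known only through a finite list of scenarios, robust optimization asks for a solution whose largest cost is as small as possible; see \cite{ABV} for a survey. Long lists are commonly handled by solving a master problem on a few scenarios and adding others as needed, as in the algorithm of \cite{ZZ} for two-stage problems. Every master problem yields a lower bound, which raises the question of which scenarios to start with.

Goerigk and Kurtz \cite{GK} formalized this question as the \textit{Relevant Scenario Recognition Problem} (RSRP) and determined its complexity. Their hardness proof, the simplest one we know of, uses the incidence vectors of a Set Cover instance as scenarios over the standard simplex. The same scenarios over the vertices of the simplex appear in \cite[Theorem~2.2.3]{FGK} for a scenario reduction problem. In \cite{CDBH}, Maximum Coverage is reduced to the selection of uncertainty directions under a surrogate objective, which averages over fixed vectors and has no inner minimization. Set Cover had been used much earlier to show that equilibria with small support are hard to find \cite{GZ}.

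\textit{This note contributes the following.} We prove \cite[Theorem~1]{GK} with an instance in which every master problem can be solved by inspection. On this instance the RSRP is exactly the problem of covering as many items as possible with $k$ sets. From \cite{GK} we keep the enumeration for fixed $k$ and the idea of turning sets into scenarios and items into coordinates. Bounding the worst scenario from below by the average scenario is also standard \cite{ABV}. Our addition is a choice of feasible set and costs that makes this bound exact for every selection of scenarios.

\section{Preliminaries}

\subsection{Robust Optimization}

Write $[m]=\{1,\ldots,m\}$. All input data are rational, and index sets $\I\subseteq[m]$ are nonempty throughout. For a feasible set $X\subseteq\R^n$ and scenarios $c^1,\ldots,c^m\in\R^n$, the \textit{master problem} of $\I$ has the value
\begin{equation}\tag{MP}
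v(\I)=\min_{x\in X}\ \max_{i\in\I}\ (c^i)^\top x ,
\end{equation}
read as $+\infty$ if it is infeasible and as $-\infty$ if it is unbounded. This is a lower bound on the robust optimal value $v([m])$.

\subsection{Two-stage Robust Optimization}

With two stages, the scenarios $d^1,\ldots,d^m\in\R^q$ price a decision in $Y\subseteq\R^q$ that is taken after the scenario is revealed. Given first-stage costs $c$ and coupling data $A,D,b$, the master problem becomes
\begin{equation}\label{eq:2mp}\tag{2MP}
v_2(\I)=\min\left\{c^\top x+\mu \ :\ x\in X,\ \ y^i\in Y,\ Ax+Dy^i\le b,\ (d^i)^\top y^i\le\mu\ \ \forall\, i\in\I\right\}.
\end{equation}

\section{The Relevant Scenario Recognition Problem}

Given a budget $k\in[m]$, the RSRP asks for the best lower bound that at most $k$ scenarios can provide:
\begin{equation}\label{eq:rsrp}\tag{RSRP-RO}
\max\left\{v(\I)\ :\ \I\subseteq[m],\ |\I|\le k\right\}.
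\end{equation}
We rely on the same two classical facts as \cite{GK}. First, linear programs can be solved in polynomial time \cite{Kh}. Second, Set Cover is NP-complete \cite{Ka}: given $S_1,\ldots,S_m\subseteq[n]$ with union $[n]$ and given $k\in[m]$, decide whether at most $k$ of these sets have union $[n]$.

\begin{theorem}[Goerigk and Kurtz \cite{GK}]\label{thm:main}
Suppose that the input describes $X$ by finitely many linear inequalities. Then \eqref{eq:rsrp} is polynomially solvable for every fixed $k$, and it is NP-hard when $k$ belongs to the input.
\end{theorem}

\begin{proof}
For fixed $k$, solve the linear program $v(\I)=\min\{\tau : x\in X,\ (c^i)^\top x\le\tau\ \forall\, i\in\I\}$ for each of the at most $m^k$ candidates $\I$ and keep the best one.

For hardness, take a Set Cover instance, keep its $k$, and put
\[
X=[0,1]^n,\qquad
c^i_j=\begin{cases} m & \text{if } j\in S_i,\\ -1 & \text{otherwise.}\end{cases}
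\]
Fix any $\I$ and let $R=[n]\setminus\bigcup_{i\in\I}S_i$. The average $\bar c$ of the scenarios in $\I$ equals $-1$ on $R$ and is positive elsewhere, as one entry $m$ outweighs up to $m-1$ entries $-1$. Thus
\[
\max_{i\in\I}\ (c^i)^\top x\ \ge\ \bar c^{\top}x\ \ge\ -|R| \qquad\text{for all } x\in X,
\]
and the incidence vector of $R$ costs exactly $-|R|$ in every scenario of $\I$. Therefore
\begin{equation}\label{eq:id}
v(\I)=-|R|,
\end{equation}
and Set Cover is the question of whether \eqref{eq:rsrp} has optimal value zero.
\end{proof}

Note where this differs from \cite{GK}. There the constraint $\sum_j x_j=1$ couples the coordinates, so the master problem is a matrix game, whose value is left undetermined. Covers and non-covers are treated separately, and for covers the value has to be shown to be strictly positive, which takes compactness or a quantitative estimate. On the cube one calculation handles every $\I$ and exhibits an optimal solution. The price is that the entries are $m$ and $-1$ instead of $1$ and $0$.

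Note also that the theorem permits negative costs, but the argument does not depend on them. Let $\mathbf 1$ be the all-one vector, and use the feasible set $\{(x,z)\ge 0: x+z=\mathbf 1\}$ with the nonnegative scenarios $(c^i+\mathbf 1,\mathbf 1)$. This adds $n$ to every objective value, so $v(\I)$ becomes the number of covered items. In both versions all numbers are bounded by $m+1$, so the hardness holds in the strong sense. Since the minimizer is binary, \eqref{eq:id} is equally valid for $X=\{0,1\}^n$.

Identity \eqref{eq:id} also shows that $v(\I)=v([m])$ if and only if $\I$ is a cover. Hence it is NP-hard to find the fewest scenarios that attain the robust optimal value, which is the ideal labeling rule of \cite[Section~4.4]{GK}. The simplex instance does not give this equivalence: any two of the sets $\{1,2\}$, $\{2,3\}$, $\{1,3\}$ form a cover with value $1/2$, whereas all three together have value $2/3$.

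Finally, Theorem~\ref{thm:main} carries over to $v_2$ in place of $v$ when both $X$ and $Y$ are given by linear inequalities. Enumeration still works because \eqref{eq:2mp} is then a linear program. For hardness, take $X=\{0\}$, $Y=[0,1]^n$, $d^i=c^i$ and $c,A,D,b$ all zero, so that $v_2(\I)=-|R|$ by \eqref{eq:id}.

\section{Conclusions}

Over the unit cube, the lower bound of a master problem can reproduce the coverage function of any set system up to an additive constant. This one observation gives the hardness of the RSRP for one and for two stages, as well as the hardness of finding a smallest scenario set that preserves the optimal value. Our instances use cost entries that grow with the number of scenarios. It would be interesting to know whether an equally direct identity holds for arbitrary set systems when the entries are bounded.

\end{document}
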